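\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[4]

\begin{document}

\title{Spare Capacity Is Non-Rival:\\ Pooling M/G/1 Queues with Known Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service providers that merge their servers must decide who gets the
capacity left over once all loads are served. We show that each of
them can have all of it. We consider a merged preemptive server and
any number of providers with independent Poisson arrivals. Job sizes
are known on arrival and have arbitrary, provider-dependent
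distributions with finite means. The benchmark for a provider is
optimal scheduling on a private server whose speed is its own load
plus the spare capacity of the entire pool. We give a scheduler that
uses no traffic statistics and meets all these benchmarks at once, in
mean response time and, more strongly, in the increasing convex order
of stationary queue lengths. No larger vector of speeds can be
guaranteed for all size distributions. We also show that a weighted
shortest remaining processing time (SRPT) rule, with traffic-dependent
weights, sustains the pool without payments. No coalition can lower
the mean response time of one member without raising that of another,
even if it leaves with all the spare capacity. Finally, for partial
pooling by a balanced rate allocation, we bring each provider's mean
response time within a large absolute constant factor of SRPT on an
equivalent private server.
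\end{abstract}

\section{Introduction}
\label{sec:intro}

We study independent service providers, such as operators of compute
clusters or of communication links, that can merge their capacity but
cannot pay one another. Each provider cares about the delays of its
own jobs. It joins a pool only if these improve, and it stays only if
no smaller group offers it more.

Mete, Manjunath, Nair and Prabhu~\cite{mete} studied this problem for
two providers with exponential job sizes. Under cancel-on-complete
replication, and under balanced fair sharing of a merged server, they
found that complete pooling is the best configuration for both. Each
provider then has the mean response time of an M/M/1 queue that owns
the spare capacity of the whole pool. They asked for mutually
beneficial mechanisms for more than two providers.

Their comparison is within one family of mechanisms. A provider that
schedules its own jobs well has a better outside option, and the usual
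ways of running a pool may not match it. Suppose that provider~1 has a
server of speed 1 and a load of 0.5, made up of jobs of size 1.
Provider~2 has speed 10 and a load of 9.9, made up of jobs of size
0.9. Alone, their optimal mean response times are 1.50 and 4.55. On
the merged server, processor sharing, which has the mean response
times of complete pooling in~\cite{mete}, gives provider~1 a mean of
1.67. Shortest remaining processing time (SRPT) scheduling, which is
optimal for the pool as a whole, gives it 7.30~\cite{schragemiller}.
Provider~1 would refuse both offers.

We therefore ask what can be promised to every provider when all
scheduling policies are allowed, inside and outside the pool, and job
sizes are general and known on arrival. Let $\rho_i$ be the load of
provider~$i$ and let $\Delta$ be the total spare capacity. Dividing
the server would give provider~$i$ the speed $\rho_i$ plus a share of
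$\Delta$. Our main result is that a simple mechanism lets every
provider, simultaneously, do at least as well as it possibly could on
a private server of speed $\rho_i+\Delta$. With $n$ providers, these
speeds exceed the capacity of the pool by $(n-1)\Delta$ in total. In
the example, the mechanism gives mean response times of 1.29 and 0.79.

Section~\ref{sec:model} describes the model and the mechanism, and
Section~\ref{sec:stack} proves the main result. In
Section~\ref{sec:core} we show that the speeds $\rho_i+\Delta$ form
the only Pareto-optimal guarantee, and that a weighted SRPT rule
extends the guarantee, for mean response times, to all coalitions at
once. Section~\ref{sec:partial} treats partial pooling.
Section~\ref{sec:discussions} discusses the assumptions, earlier work
and open questions.

\section{System Model}
\label{sec:model}

There are $n\ge2$ providers $P_1,\dots,P_n$, and $P_i$ owns a server
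of speed $\mu_i$. Its jobs form a Poisson stream of rate
$\lambda_i>0$. Their sizes are i.i.d.\ copies of a positive random
variable $S_i$ with distribution $F_i$ and finite mean. The streams
and sizes are mutually independent, and a job's size is known when it
arrives. We assume $\rho_i:=\lambda_i\E S_i<\mu_i$.

As in the single server setting of~\cite{mete}, the servers can be
merged into one of speed $\mu=\sum_i\mu_i$. Its \emph{spare capacity}
is $\Delta=\mu-\sum_i\rho_i$. A \emph{coalition} is a nonempty set
$A\subseteq[n]=\{1,\dots,n\}$, and we put
\[
c_A=\Delta+\sum_{i\in A}\rho_i,\qquad c_i=\Delta+\rho_i .
\]
Thus $c_A\ge\sum_{i\in A}\mu_i$ and $c_{[n]}=\mu$.

A \emph{policy} divides at most the speed of a server among the jobs
present. It may preempt jobs without loss of work and may randomize.
It may not look at future arrivals, and it must have a stationary
regime. We write $Q_i$ for the stationary number of jobs of $P_i$, and
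$L_i=\E Q_i$. By Little's law the mean response time of $P_i$ is
$L_i/\lambda_i$, so we work with $L_i$.

For $s>\rho_i$, let $Q_i^*(s)$ be the stationary number of jobs when
$P_i$ runs SRPT alone on a server of speed $s$, and let
$L_i^*(s)=\E Q_i^*(s)$. SRPT minimizes the number of jobs on every
sample path~\cite{schrage}. Hence $Q_i^*(s)$ is stochastically no
larger than the queue length under any other policy on that server.

\subsection{Sharing Policy}

The \emph{ticket stack} works as follows.
\begin{itemize}
\item When a job of $P_i$ with size $x$ arrives, a ticket worth $x$
units of service and owned by $P_i$ is pushed on a common stack.
\item The server works at speed $\mu$ for the owner of the top ticket.
That ticket is used up at the same speed and is removed when
exhausted.
\item The owner spends the service on whichever of its jobs has the
least remaining size.
\end{itemize}
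The unused value of a provider's tickets always equals its remaining
work, so the owner of the top ticket has a job to serve. The tickets
themselves form an M/G/1 queue with preemptive last-come-first-served
(LCFS) service. The mechanism uses neither the $\lambda_i$ nor the
$F_i$.

\subsection{Guarantees and the Core}

\begin{definition}
Fix $\mu$ and the loads. A vector $(s_1,\dots,s_n)$ with $s_i>\rho_i$
is a \emph{guarantee} if, for all arrival rates and size distributions
with these loads, some policy on the merged server has
$L_i\le L_i^*(s_i)$ for every $i$.
\end{definition}

Keeping the servers apart shows that $(\mu_1,\dots,\mu_n)$ is a
guarantee.

\begin{definition}
A policy on the merged server, with means $(L_i)$, is
\emph{core-stable} if no coalition $A$ has a policy for its own jobs
on a server of speed $c_A$ whose means satisfy $L_i'\le L_i$ for all
$i\in A$, with at least one strict inequality.
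\end{definition}

This asks for more than the usual core with non-transferable utility,
since a departing coalition takes along the spare capacity of the
outsiders. The case $A=[n]$ is Pareto optimality among all policies.

\section{Complete pooling via the ticket stack}
\label{sec:stack}

In this section we show that the ticket stack is at least as good for
$P_i$ as a private server of speed $c_i$. We first introduce a
function that measures how much a unit of service is worth to $P_i$ in
a given state. We then show that whenever another provider's ticket is
being used, service is worth no more to $P_i$ than it was when that
ticket arrived. Since tickets arrive at Poisson times, the other
providers cost $P_i$ no more than a constant drain equal to their
load.

\subsection{Monotonicity properties}

The \emph{state} of a provider is the finite multiset $x$ of the
remaining sizes of its jobs. Let $|x|$ be the number of jobs and
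$V(x)$ their total remaining size. Write $x+s$ for $x$ with one more
job of size $s$, and $T_vx$ for the state left after $v$ units of SRPT
service. For $k\ge0$, let $Z_k(x)$ be the work that remains when the
$k$ largest jobs are deleted. We write $y\preceq x$ if
$Z_k(y)\le Z_k(x)$ for all $k\ge0$. Since $|x|=\min\{k:Z_k(x)=0\}$,
this implies $|y|\le|x|$. The first lemma is the classical sample path
optimality of SRPT~\cite{schrage,smith}.

\begin{lemma}\label{lem:srpt}
Suppose that two queues have the same arrivals and are offered the
same, possibly time-varying, service rate. The first uses SRPT and the
second uses any schedule. If their states satisfy $Y(0)\preceq X(0)$,
then $Y(t)\preceq X(t)$ for all $t\ge0$.
\end{lemma}

Fix a provider $i$, and abbreviate $\lambda=\lambda_i$, $S=S_i$,
$c=c_i$ and $Q^*=Q_i^*(c_i)$. Fix an integer $q_0\ge0$ and let
$\psi(q)=(q-q_0)^+$. Start the private SRPT queue $X^*$ of speed $c$
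in state $x$, let $B$ be the first time it is empty, and define
\begin{align*}
H(x)&=\E\int_0^B\psi(|X^*(t)|)\,dt,\\
\Gamma(x)&=\psi(|x|)+\lambda\,\E\big[H(x+S)-H(x)\big].
\end{align*}

\begin{lemma}\label{lem:value}
The function $H$ is finite, and the following hold.
\begin{enumerate}
\item $0\le H(x+s)-H(x)\le(|x|+c/\Delta)\,s/\Delta$.
\item $\Gamma(\emptyset)=(c/\Delta)\,\E\psi(Q^*)$, and for
$0\le v\le V(x)$,
\[
H(x)-H(T_vx)=\frac1c\int_0^v\Gamma(T_{v'}x)\,dv' .
\]
\item If $y\preceq x$ and $V(y)=V(x)$, then $\Gamma(y)\le\Gamma(x)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:value}. By Statement~2,
$\Gamma(x)/c$ is the marginal value of service in a nonempty state
$x$. Statement~3 is the key property. It says that this value falls
when the same work is concentrated in fewer and larger jobs.

\subsection{Performance guarantee}

\begin{theorem}\label{thm:main}
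Under the ticket stack, for every provider $i$ and every nondecreasing
convex $\psi:\Z_+\to\R$,
\[
\E\psi(Q_i)\le\E\psi\big(Q_i^*(\rho_i+\Delta)\big).
\]
In particular, $L_i\le L_i^*(\rho_i+\Delta)$ for all $i$.
\end{theorem}

\begin{proof}
Any such $\psi$ is a constant plus a nonnegative combination of the
functions $(q-q_0)^+$, so it suffices to treat one of these. Let
$X(t)$ be the state of $P_i$. Let $u(t)$ be the service rate given to
$P_i$, and $u'(t)$ the rate given to all other providers. The system
regenerates when the stack empties. Each stationary expectation below
is thus the mean of an integral over one cycle, divided by the mean
cycle length.

The stack is an M/G/1 LCFS queue. It is therefore empty with
probability $\Delta/\mu$, and holds $\rho_i/\Delta$ tickets of $P_i$
on average~\cite{kelly}. One schedule available to $P_i$ spends each
ticket on the job that brought it. By Lemma~\ref{lem:srpt}, $|X|$ is
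then at most the number of tickets of $P_i$. Statement~1 of
Lemma~\ref{lem:value} gives $\Gamma\ge0$ and $\E\Gamma(X)<\infty$.

The process $H(X(t))$ vanishes at both ends of a cycle. It jumps up at
arrivals of $P_i$, and by Statement~2 it otherwise decreases at rate
$u\Gamma(X)/c$. Since arrivals are Poisson,
\begin{align}
\frac1c\,\E[u\Gamma(X)]&=\lambda\,\E\big[H(X+S)-H(X)\big]\nonumber\\
&=\E\Gamma(X)-\E\psi(Q_i).\label{eq:balance}
\end{align}

Now suppose that a ticket of another provider is pushed at time $t_0$
and is on top at time $t$. No older ticket has been used in $(t_0,t]$,
and every newer ticket is exhausted. If from $t_0$ onwards $P_i$ had
spent each ticket on the job that brought it, its state at time $t$
would again be $X(t_0)$. By Lemma~\ref{lem:srpt},
$X(t)\preceq X(t_0)$, and the two states contain the same work.
Statement~3 gives $\Gamma(X(t))\le\Gamma(X(t_0))$. If this ticket was
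worth $s$, it therefore contributes at most $s\,\Gamma(X(t_0))$ to
$\int u'\,\Gamma(X)\,dt$. Summing over the Poisson arrivals of the
other providers, whose total load is $\mu-c$, we get
\begin{equation}\label{eq:foreign}
\E[u'\,\Gamma(X)]\le(\mu-c)\,\E\Gamma(X).
\end{equation}

Finally, $u+u'=\mu$ unless the stack is empty, in which case
$u=u'=0$ and $X=\emptyset$. By \eqref{eq:foreign} and Statement~2,
\begin{align*}
\E[u\Gamma(X)]&=\mu\,\E\Gamma(X)-\Delta\,\Gamma(\emptyset)
-\E[u'\,\Gamma(X)]\\
&\ge c\,\E\Gamma(X)-c\,\E\psi(Q^*).
\end{align*}
Comparing with \eqref{eq:balance} gives $\E\psi(Q_i)\le\E\psi(Q^*)$.
\end{proof}

The bound covers the moments of order at least one and the exponential
moments of the queue length. It depends on the other providers'
traffic only through their total load. Their jobs may be arbitrarily
large or have infinite variance.

\begin{remark}
If the jobs of $P_i$ have a constant size $x$, its SRPT state is
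determined by its work. Then \eqref{eq:foreign} and the theorem hold
with equality, and the mean response time is
$\frac x2(\frac1{c_i}+\frac1\Delta)$. This gives the ticket stack
figures in Section~\ref{sec:intro}.
\end{remark}

\begin{remark}
The stack does not depend on how tickets are spent. A provider may
therefore change its internal schedule, or a group may share its
tickets and act as one provider, without affecting anyone else.
\end{remark}

\section{Pareto optimality and coalitions}
\label{sec:core}

We now show that the speeds in Theorem~\ref{thm:main} cannot be
raised, and that a core-stable policy always exists. Both results use
a formula for the least weighted queue length that a coalition can
attain.

\subsection{Performance characterization under weighted SRPT}

Given weights $w_i>0$, the \emph{rank} of a job of $P_i$ is its
remaining size divided by $w_i$. The policy \emph{$w$-SRPT} serves one
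job of least rank at full speed. Define
\[
a_i(r)=\frac{\lambda_i}{2}\E\big[\min(S_i,r)^2\big],\quad
d_i(r)=\lambda_i\E\big[S_i\ind\{S_i>r\}\big].
\]
On $(0,\infty)$, $a_i$ is positive and nondecreasing, and
$\int_0^\infty a_i(r)r^{-2}dr=\rho_i$. The function $d_i$ is
nonincreasing, from $\rho_i$ to $0$. For $i\in A$ put
\[
z_i^A(w)=\int_0^\infty
\frac{a_i(r)}{\Delta+\sum_{j\in A}d_j(rw_j/w_i)}\,\frac{dr}{r^2},
\]
and let $G_A(w)=\sum_{i\in A}w_iz_i^A(w)$. We omit $A$ when $A=[n]$.

\begin{lemma}\label{lem:weighted}
Every policy for the jobs of $A$ on a server of speed $c_A$ satisfies
$\sum_{i\in A}w_iL_i\ge G_A(w)$. Equality holds for $w$-SRPT, however
ties are broken.
\end{lemma}

This lemma is not new. It is the known-size case of the analysis of
the Gittins policy in~\cite{sgh,sh}, and we include a proof in
Appendix~\ref{app:weighted}. It holds for any value of $\Delta>0$, so
for a single provider it gives
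\begin{equation}\label{eq:Lstar}
L_i^*(s)=\int_0^\infty\frac{a_i(r)}{s-\rho_i+d_i(r)}\,\frac{dr}{r^2}.
\end{equation}

\subsection{Pareto-optimal guarantees}

\begin{theorem}\label{thm:box}
A vector $(s_i)$ with $s_i>\rho_i$ is a guarantee if and only if
$s_i\le\rho_i+\Delta$ for all $i$. Thus $(c_1,\dots,c_n)$ is the only
Pareto-optimal guarantee.
\end{theorem}

\begin{proof}
By \eqref{eq:Lstar}, $L_i^*$ is strictly decreasing, so sufficiency
follows from Theorem~\ref{thm:main}.

Conversely, let $(s_j)$ be a guarantee. Fix $i$ and any size
distributions. For each $j\ne i$, replace $S_j$ by $\eps S_j$ and
$\lambda_j$ by $\lambda_j/\eps$. This leaves $\rho_j$ and $L_j^*$
unchanged and turns $d_j(r)$ into $d_j(r/\eps)$. Apply
Lemma~\ref{lem:weighted} to a policy that delivers the guarantee, with
$A=[n]$, $w_i=1$ and $w_j=\sqrt\eps$ for $j\ne i$. Keeping only the
$i$th term of $G(w)$, we obtain
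\begin{multline*}
L_i^*(s_i)+\sqrt\eps\sum_{j\ne i}L_j^*(s_j)\\
\ge\int_0^\infty
\frac{a_i(r)}{\Delta+d_i(r)+\sum_{j\ne i}d_j(r/\sqrt\eps)}\,
\frac{dr}{r^2}.
\end{multline*}
As $\eps\downarrow0$ the right side increases to $L_i^*(c_i)$. Hence
$L_i^*(s_i)\ge L_i^*(c_i)$, that is, $s_i\le c_i$.
\end{proof}

Providers who bargain over guarantees therefore have nothing to
dispute. Lowering one provider's guaranteed speed does not allow
another's to be raised above $c_i$.

\subsection{Core-stable sharing}

The ticket stack protects individual providers, but we do not claim
that it is Pareto-optimal for given size distributions. For that, and
to protect all coalitions, we use weights that depend on the traffic.

\begin{lemma}\label{lem:fixed}
There exist $w\in(0,\infty)^n$ and a probability distribution on the
orderings of the providers with the following property. Run $w$-SRPT
on the merged server, and break ties between providers by an ordering
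drawn independently from this distribution in each busy period. Then
$L_i=z_i(w)$ for every $i$.
\end{lemma}

The proof is in Appendix~\ref{app:fixed}. For arbitrary $w$, one can
read $w_iz_i(w)$ as the share of the total cost $G(w)$ that $P_i$
ought to bear. Payments would be needed to enforce these shares. The
lemma finds weights for which all payments are zero.

\begin{theorem}\label{thm:core}
The policy of Lemma~\ref{lem:fixed} is core-stable. In particular, it
is Pareto-optimal among all policies for mean response times, and it
has $L_i\le L_i^*(\rho_i+\Delta)$ for every $i$.
\end{theorem}

\begin{proof}
Dropping terms from the denominator shows that $z_i^A(w)\ge z_i(w)$
for $i\in A$. By Lemmas~\ref{lem:weighted} and~\ref{lem:fixed}, any
policy of $A$ at speed $c_A$ has
\[
\sum_{i\in A}w_iL_i'\ge\sum_{i\in A}w_iz_i^A(w)
\ge\sum_{i\in A}w_iL_i .
\]
All weights are positive, so no member gains unless another loses.
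\end{proof}

\section{Partial pooling via balanced rates}
\label{sec:partial}

Suppose now that the providers' service rates must lie in a region
$\mathcal R\subset\R_+^n$. Each provider can still devote its whole
rate to one job. The regions $\mathcal R(k_1,k_2)$ of~\cite{mete} are
examples.

A \emph{balanced allocation}~\cite{bp} is given by a function
$\Phi:\Z_+^n\to(0,\infty)$. In state $m$ it gives $P_i$ the rate
$u_i(m)=\Phi(m-e_i)/\Phi(m)$ if $m_i\ge1$, and zero otherwise. Here
$e_i$ is the $i$th unit vector, and $u(m)$ must lie in $\mathcal R$.
Balanced fairness is the standard choice. We assume that
$\pi(m)\propto\Phi(m)\prod_i\rho_i^{m_i}$ defines a probability
distribution with finite means, and set
\[
\gamma_i=\rho_i\Big/\sum_m m_i\pi(m).
\]

When $m$ counts jobs and each provider uses processor sharing, $\pi$
is the stationary distribution and $L_i=\rho_i/\gamma_i$. This equals
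the mean queue length under processor sharing on a private server of
speed $\rho_i+\gamma_i$, which we call the \emph{equivalent private
server}. We show that, up to a constant factor, $P_i$ can also have
the benefit of SRPT on that server.

Give each provider its own stack of tickets, and let $m_i$ be the
number of tickets in stack $i$. The top ticket of stack $i$ is used at
rate $u_i(m)$, and $P_i$ spends this service by SRPT.

\begin{theorem}\label{thm:partial}
For every balanced allocation as above, this mechanism gives every
provider
\[
L_i\le\min\big\{\rho_i/\gamma_i,\;
2112\,L_i^*(\rho_i+\gamma_i)\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:partial}. The constant is large and
has not been optimized. It does not depend on $n$, the region, the
allocation, the loads or the size distributions. For example, suppose
that $\Prob(S_i>r)$ is of order $r^{-\theta}$ with $1<\theta<2$. By
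\eqref{eq:Lstar}, the theorem gives $L_i=O(\log(1/\gamma_i))$ as
$\gamma_i\downarrow0$ with the traffic of $P_i$ fixed. Processor
sharing gives order $1/\gamma_i$.

\section{Discussions}
\label{sec:discussions}

\subsection{Role of the assumptions}

Independence of the arrival streams cannot be dropped from
Theorem~\ref{thm:main}. Suppose that all providers receive unit jobs
at the epochs of one Poisson process. Under any policy, their mean
response times average at least $(n+1)/(2\mu)$. As the arrival rate
tends to zero, each private benchmark tends to $1/\mu$.

Our mechanisms also use known sizes, preemption, and the ability to
concentrate capacity on one job. The results therefore do not cover
the cancel-on-start model of~\cite{mete} or the conjecture made there.
Theorem~\ref{thm:main} compares distributions of queue lengths; for
response times it compares only means.

\subsection{Related work}

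Smith and Whitt~\cite{smithwhitt} showed that merging queues with
different service distributions can increase delay. Cooperative games
of pooling, with payments and a common exponential service
distribution, are analyzed in~\cite{anily,karsten}. Pooling between
two providers without payments is studied in~\cite{nandigam} for loss
systems and in~\cite{mete} for delay systems.
Theorem~\ref{thm:box} carries the conclusion of~\cite{mete}, that one
outcome is best for everybody, to guarantees over all policies and all
size distributions.

Generalized processor sharing~\cite{pg} guarantees each class a rate
on every sample path, but these rates sum to at most $\mu$. The speed
$\mu-\sum_{j\ne i}\rho_j$ appears in its analysis as a tail asymptotic
for heavy-tailed traffic~\cite{bbj}. The fairness criterion
of~\cite{wh} asks that a job of size $x$ have mean response time at
most $x/\Delta$, which is our benchmark for a provider of negligible
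load. We are not aware of an earlier result that attains the optimal
performance at speed $\rho_i+\Delta$ for all classes together.

Emulating one discipline while reordering the actual jobs is the idea
behind the fair sojourn protocol~\cite{fh}. The closest work is that
of Aalto and Ayesta~\cite{aa}. They apply SRPT within each class of a
bandwidth-sharing network and prove that this improves on the
underlying policy. Our stack mechanisms have that architecture. What
Theorems~\ref{thm:main} and~\ref{thm:partial} add is the comparison
with an optimally scheduled private server. The search for weights at
which no payments are needed follows Shapley's transfer
method~\cite{shapley}.

\subsection{Future work}

The main open question is whether Theorem~\ref{thm:main} has an
analogue for unknown sizes, with the Gittins policy as the benchmark
and a mechanism that does not need the arrival rates. It would also be
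useful to find the best constant in Theorem~\ref{thm:partial}, and an
online rule that converges to the weights of Lemma~\ref{lem:fixed}.

\appendices

\section{Proofs of Lemmas~\ref{lem:srpt} and~\ref{lem:value}}
\label{app:value}

\begin{proof}[Proof of Lemma~\ref{lem:srpt}]
An arrival of size $s$ changes $Z_0$ to $Z_0+s$, and for $k\ge1$
changes $Z_k$ to $\min(Z_k+s,Z_{k-1})$. These maps are monotone.
Suppose that $v$ units of service are offered between arrivals. SRPT
changes $Z_k$ to $(Z_k-v)^+$, because it serves the $k$ largest jobs
last. Any schedule leaves at least $(Z_k-v)^+$, because $Z_k$ is the
least work outside a set of at most $k$ jobs, and each such sum falls
by at most $v$. So the order is preserved.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
1) Since $x\preceq x+s$, Lemma~\ref{lem:srpt} gives $H(x)\le H(x+s)$.
For the upper bound, use the following schedule from $x+s$. Set the
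jobs of $x$ aside, serve the new job and all later arrivals by LCFS
until they are gone, and then use SRPT. In the first phase a job of
size $s'$ stays for a mean time $s'/\Delta$. The phase therefore has
mean length $s/\Delta$ and contains $\lambda s/\Delta$ arrivals on
average. By Lemma~\ref{lem:srpt} and $\psi(q)\le q$,
\[
H(x+s)\le H(x)+(|x|+1)\frac s\Delta
+\frac{\lambda s}{\Delta}\cdot\frac{\E S}{\Delta}.
\]
This is the stated bound, since $1+\rho_i/\Delta=c/\Delta$. Induction
on $|x|$, from $H(\emptyset)=0$, shows that $H$ is finite.

2) A cycle of the private queue has mean length
$1/\lambda+\E S/\Delta=c/(\lambda\Delta)$ and mean cost
$\E H(\emptyset+S)=\Gamma(\emptyset)/\lambda$. The renewal-reward
theorem gives the first claim. Let $x_t=T_{ct}x$ for
$0\le ct\le V(x)$. Conditioning on the first arrival,
\begin{multline*}
H(x)=e^{-\lambda t}H(x_t)\\
+\int_0^te^{-\lambda t'}
\big[\psi(|x_{t'}|)+\lambda\E H(x_{t'}+S)\big]dt'.
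\end{multline*}
Thus $t\mapsto H(x_t)$ is absolutely continuous, with derivative
$-\Gamma(x_t)$ almost everywhere. This is the second claim.

3) Since $|y|\le|x|$, it suffices to prove that, for each $s>0$,
\begin{equation}\label{eq:super}
H(x+s)-H(y+s)\ge H(x)-H(y).
\end{equation}
Run the private SRPT queue from $x+s$ until it empties, at time $B$.
Colour the jobs of $x$ red and the extra job blue. Give each arrival
the colour of the job in service just before it arrives. Let
$\beta(t)$ be the number of blue jobs, and let $\tau(t)$ be the time
spent on red jobs up to $t$.

The colour given to an arrival is predictable. Deleting the blue
periods therefore leaves a Poisson stream of rate $\lambda$ with
i.i.d.\ sizes, which we extend independently beyond $\tau(B)$. Among
themselves, the red jobs are served by SRPT. Their state at time $t$
is hence $X(\tau(t))$, where $X$ is a private SRPT queue that starts
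from $x$ and first empties at $\tau(B)$.

Let $Y$ be the private SRPT queue that starts from $y$ and has the
same arrivals as $X$. Then $V(Y)=V(X)$ at all times, and $|Y|\le|X|$
by Lemma~\ref{lem:srpt}.

Now start from $y+s$, with the original arrivals and their colours.
During blue periods, serve the blue jobs as before. During red
periods, follow $Y$. This is a feasible schedule. It has
$|Y(\tau(t))|+\beta(t)$ jobs at time $t$ and empties at $B$. By
Lemma~\ref{lem:srpt}, SRPT from $y+s$ never has more jobs. The left
side of \eqref{eq:super} is therefore at least
\[
\E\int_0^B\Big[\psi\big(|X(\tau)|+\beta\big)
-\psi\big(|Y(\tau)|+\beta\big)\Big]dt .
\]
As $\psi$ is convex and nondecreasing, the integrand is at least
$\psi(|X(\tau)|)-\psi(|Y(\tau)|)$, which is nonnegative. Discarding
the blue periods leaves the lower bound
\[
\E\int_0^{\tau(B)}\big[\psi(|X(t)|)-\psi(|Y(t)|)\big]dt
=H(x)-H(y).\qedhere
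\]
\end{proof}

\section{Proof of Lemma~\ref{lem:weighted}}
\label{app:weighted}

Let $W_r$ be the remaining work of the jobs of rank at most $r$, and
let $u_r$ be the service rate they receive. A job of $P_i$ with
remaining size $x$ contributes $\int_{x/w_i}^\infty xr^{-2}dr=w_i$ to
$\int_0^\infty W_rr^{-2}dr$. Hence
\begin{equation}\label{eq:wine}
\sum_{i\in A}w_iL_i=\int_0^\infty\E W_r\,\frac{dr}{r^2}.
\end{equation}

For the lower bound we may assume that all $L_i$ are finite. Then
every job eventually leaves, and $\E W_r\le r\sum_iw_iL_i<\infty$.

Under $w$-SRPT, a job's rank can cross $r$ from above only when
$W_r=0$. So $W_r$ is at most $r\max_iw_i$ plus the workload of the
M/G/1 queue fed by the jobs of initial rank at most $r$. Those jobs
have bounded sizes, so again $\E W_r<\infty$.

The stationary process $W_r^2/2$ decreases continuously at rate
$u_rW_r$ and jumps only upwards. Its mean rates of decrease and
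increase are equal. (Apply this to $\min(W_r^2/2,M)$ and let
$M\uparrow\infty$.) An arrival of $P_i$ with size $x\le w_ir$ causes a
jump of $W_rx+x^2/2$. Each larger job of $P_i$ adds at least
$(w_ir)^2/2$ when its rank reaches $r$. Since Poisson arrivals see
time averages,
\begin{multline*}
c_A\E W_r\ge\E[u_rW_r]\\
\ge\sum_{i\in A}\big(\rho_i-d_i(w_ir)\big)\E W_r
+\sum_{i\in A}a_i(w_ir).
\end{multline*}
Both inequalities are equalities under $w$-SRPT. Thus
\[
\E W_r\ge\frac{\sum_{i\in A}a_i(w_ir)}{\Delta+\sum_{j\in A}d_j(w_jr)},
\]
with equality under $w$-SRPT. Substituting in \eqref{eq:wine}, and
rescaling $r$ by $w_i$ in the $i$th term, gives $G_A(w)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:fixed}}
\label{app:fixed}

We first find $w\in(0,\infty)^n$ such that
\begin{equation}\label{eq:support}
G(v)\le v\cdot z(w)\quad\text{for all }v\in(0,\infty)^n .
\end{equation}
We then show that the vector $z(w)$ is attained.

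\subsection{Choice of weights}

By Lemma~\ref{lem:weighted}, $G$ is a minimum of linear functions, so
it is concave and positively homogeneous. The map $z$ is continuous on
$(0,\infty)^n$ by dominated convergence, since each $d_j$ has only
countably many discontinuities.

For $0<\eps<1/n$, let
$\Sigma_\eps=\{v:\sum_iv_i=1,\ v_i\ge\eps\ \forall i\}$. By Kakutani's
theorem, the correspondence
\[
w\mapsto\operatorname*{arg\,max}_{v\in\Sigma_\eps}
\big[G(v)-v\cdot z(w)\big]
\]
has a fixed point $w^\eps\in\Sigma_\eps$. The maximum there is zero,
because $G(w)=w\cdot z(w)$. By homogeneity,
\begin{equation}\label{eq:cone}
G(v)\le v\cdot z(w^\eps)\quad\text{if }
\min_iv_i\ge\eps\sum_iv_i>0 .
\end{equation}
Suppose that $\min_iw_i^\eps>\eps$ for some $\eps$. Then $w^\eps$ is a
local maximizer of the concave function $G(v)-v\cdot z(w^\eps)$ on
$(0,\infty)^n$. It is hence a global one, and \eqref{eq:support} holds
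with $w=w^\eps$.

Suppose instead that $\min_iw_i^\eps=\eps$ for all $\eps$. Take a
sequence $\eps\downarrow0$ along which every $w_i^\eps/\eps$ has a
limit $\hat w_i\in[1,\infty]$. The set $I=\{i:\hat w_i<\infty\}$ is
neither empty nor all of $[n]$. Write $w=w^\eps$, and obtain $v$ from
$w$ by doubling the coordinates in $I$. For small $\eps$ we have
$\min_iv_i\ge2\eps$ and $\sum_iv_i\le2$. So \eqref{eq:cone} gives
\begin{equation}\label{eq:contra}
\sum_{j=1}^nv_j\big[z_j(v)-z_j(w)\big]\le0 .
\end{equation}

For $j\in I$, both $z_j(v)$ and $z_j(w)$ converge to $z_j^I(\hat w)$
by dominated convergence, and $v_j=O(\eps)$. These terms of
\eqref{eq:contra} are $o(\eps)$.

Now let $j\notin I$, and fix $i\in I$. Passing from $w$ to $v$
increases no term of the denominator in $z_j$, and the denominators
are at most $\mu$. Keep only the change in the $i$th term, and
substitute $s=rw_i/w_j$. Since $v_j=w_j\ge w_i\ge\eps$ for small
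$\eps$,
\begin{align*}
v_j\big[z_j(v)&-z_j(w)\big]\\
&\ge\frac{w_i}{\mu^2}\int_0^\infty a_j\Big(\frac{sw_j}{w_i}\Big)
\big[d_i(s)-d_i(2s)\big]\frac{ds}{s^2}\\
&\ge\frac{\eps}{\mu^2}\int_0^\infty a_j(s)
\big[d_i(s)-d_i(2s)\big]\frac{ds}{s^2}.
\end{align*}
The last integral is positive and does not depend on $\eps$. This
contradicts \eqref{eq:contra}, so a vector $w$ satisfying
\eqref{eq:support} exists.

\subsection{Breaking ties}

Fix this $w$ and write $z=z(w)$. For an ordering $\sigma$ of the
providers, let $L^\sigma$ be the vector of means under $w$-SRPT with
ties between providers broken by $\sigma$. Ties within a provider are
broken by arrival time.

Take $v\in(0,\infty)^n$ with distinct ratios $v_i/w_i$, and let
$\sigma$ favour larger ratios. Let $L(t)$ be the vector of means under
$(w+tv)$-SRPT, for $t>0$. By Lemma~\ref{lem:weighted} and
\eqref{eq:support},
\begin{align*}
t\,v\cdot L(t)&=G(w+tv)-w\cdot L(t)\\
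&\le(w+tv)\cdot z-G(w)=t\,v\cdot z .
\end{align*}

All these policies have the same busy periods. Within one busy period
they make finitely many decisions, at arrivals and completions. At
each decision, a small $t$ preserves strict comparisons of $w$-ranks
and resolves ties as $\sigma$ does. By induction on the decisions, the
schedule of that busy period under $(w+tv)$-SRPT is, for all small
$t$, its schedule under $w$-SRPT with ordering $\sigma$. Fatou's
lemma, applied to the cost of a busy period, gives
\[
v\cdot L^\sigma\le\liminf_{t\downarrow0}v\cdot L(t)\le v\cdot z .
\]

By continuity, $\min_\sigma v\cdot(L^\sigma-z)\le0$ for every $v\ge0$.
The minimax theorem yields probabilities $p_\sigma$ with
$\sum_\sigma p_\sigma L^\sigma\le z$ in each coordinate. Both sides
have inner product $G(w)$ with $w$, so they are equal. Drawing
$\sigma$ from $(p_\sigma)$ in each busy period gives the means
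$\sum_\sigma p_\sigma L^\sigma=z$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:partial}}
\label{app:partial}

We identify the stationary law of the stacks, bound $Q_i$ by the size
of a set of jobs that can hold all unfinished work, and estimate that
set one band of sizes at a time.

\subsection{The stationary stacks}

Describe a ticket by its original value $s$ and the amount $\alpha$
already used. The next lemma is a standard quasi-reversibility
property; compare~\cite{kelly,zachary}.

\begin{lemma}\label{lem:product}
In the stationary regime, $m$ has law $\pi$. Given $m$, the tickets
are independent, and those of $P_i$ have law
$\lambda_iF_i(ds)\,d\alpha/\rho_i$ on $\{0<\alpha<s\}$. The times at
which tickets of $P_i$ are exhausted, marked by their original values,
form a Poisson process of intensity $\lambda_i\,dt\,F_i(ds)$.
\end{lemma}

\begin{proof}
Start the stacks from the stated law and observe them on a fixed
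interval. A trajectory is determined by the initial state and the
arrivals. Its probability element is a constant times $\Phi(m)$ at the
initial state, times $\lambda_iF_i(ds)\,d\alpha$ for each initial
ticket, times $\lambda_iF_i(ds)\,dt$ for each arrival.

We change variables along the trajectory, in time order. Between
events the used amounts are translated, which preserves Lebesgue
measure. At an arrival that takes $m$ to $m+e_i$, replace its time $t$
by the used amount $\alpha$ of its ticket. The other used amounts are
shifted by functions of $t$, and $|d\alpha/dt|=u_i(m+e_i)$. Hence
$\Phi(m)\,dt=\Phi(m+e_i)\,d\alpha$. When a ticket is exhausted, make
the inverse substitution.

We end with the same probability element, now in terms of the final
state and the exhaustion times. The dynamics can be run backwards from
such data, so the change of variables is bijective up to null sets.
Thus the final state has the stated law and the exhaustions are
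Poisson. The empty state is reachable from every state, so this is the
unique stationary regime.
\end{proof}

Lemma~\ref{lem:srpt} gives $Q_i\le m_i$, and hence
$L_i\le\rho_i/\gamma_i$. From now on we fix $i$ and drop it from the
notation. Put
\[
f(r)=\frac{a(r)}{\gamma+d(r)}.
\]
As $f$ is nondecreasing, $\int_r^{2r}f(s)s^{-2}ds\ge f(r)/(2r)$. By
\eqref{eq:Lstar},
\begin{equation}\label{eq:dyadic}
\sum_{r\in2^{\Z}}\frac{f(r)}r\le2L^*(\rho+\gamma).
\end{equation}

\subsection{A covering bound}

Observe the stationary system at time 0. Consider the provider's jobs
that arrived since its stack was last empty, and number them
$1,2,\dots$ backwards in time. Job $j$ has size $S_j$. Its ticket has
used amount $\alpha_j$ and unused amount $y_j=S_j-\alpha_j$. Call $j$
\emph{open} if $y_j>0$.

We claim that $Q\le|J|$ for any set $J$ such that
\begin{equation}\label{eq:cover}
\sum_{j\le\ell,\ j\in J}S_j\ge\sum_{j\le\ell}y_j
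\quad\text{for all }\ell .
\end{equation}
Consider the schedule that gives preemptive priority to jobs outside
$J$. Suppose that one of them is unfinished at time 0. Let $\ell$ be
the job whose arrival began the current uninterrupted presence of jobs
outside $J$. Since then, at least $\sum_{j\le\ell}\alpha_j$ units of
service have been given. All of it went to jobs $j\le\ell$ outside
$J$, and it did not finish them. So
$\sum_{j\le\ell}\alpha_j<\sum_{j\le\ell,\,j\notin J}S_j$, contrary to
\eqref{eq:cover}. This schedule therefore leaves at most $|J|$ jobs,
and by Lemma~\ref{lem:srpt} so does SRPT.

For $r\in2^{\Z}$, \emph{band $r$} is the size interval $(r/2,r]$. Call
it \emph{cheap} if $r\le512f(r)$. A job is \emph{eligible} if it is
open or its size lies in a cheap band. We build $J$ greedily, in the
manner of~\cite{moore}. For $\ell=1,2,\dots$, if the $\ell$th
inequality in \eqref{eq:cover} fails, add a largest eligible job
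$j\le\ell$ that is not yet in $J$. One addition suffices, because job
$\ell$ is then open, not yet chosen, and has $S_\ell\ge y_\ell$.

Let $K_r$ be the number of chosen jobs in band $r$. Define
\[
M_r(\ell)=\sum_{j\le\ell}y_j
-\sum_{\substack{j\le\ell\text{ eligible}\\S_j>r}}S_j ,
\]
and $M_r^*=\max_{\ell\ge0}M_r(\ell)$. Let $\Lambda_r$ be the sum of
$S_j$ over the open jobs $j$ such that $S_j\le r$ and $M_r(\ell)>0$
for some $\ell\ge j$. Since open jobs are eligible,
\begin{equation}\label{eq:M}
M_r(\ell)\le\sum_{\substack{j\le\ell\text{ open}\\S_j\le r}}S_j
-\sum_{\substack{j\le\ell\text{ eligible}\\S_j>r}}\alpha_j .
\end{equation}
In particular $M_r^*\le\Lambda_r$.

Suppose that a job in band $r$ is chosen at step $\ell$. Then every
eligible $j\le\ell$ with $S_j>r$ is already in $J$. So $M_r(\ell)$
strictly exceeds the total size of the jobs chosen earlier in band
$r$, and in particular it is positive. In a band that is not cheap,
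only open jobs are chosen. It follows that
\begin{equation}\label{eq:K}
\begin{aligned}
K_r&\le1+2M_r^*/r&&\text{for every band},\\
K_r&\le2\Lambda_r/r&&\text{if band $r$ is not cheap}.
\end{aligned}
\end{equation}

\subsection{Estimates for one band}

Fix $r\in2^{\Z}$, and write $a=a(r)$, $d=d(r)$ and $f=f(r)$. By
Lemma~\ref{lem:product}, the open tickets, read from the top, can be
extended to an infinite i.i.d.\ sequence $(s_k,\alpha'_k)_{k\ge1}$.
Put $\xi_k=s_k\ind\{s_k\le r\}$, so that $\E\xi_1\le2a/\rho$.

\emph{Case 1: $d\le\gamma$.} The mean number of open tickets is
$\rho/\gamma$, and their number is independent of the sequence. Hence
$\E\Lambda_r\le2a/\gamma\le4f$.

In the other two cases $d>\gamma$, so $a/d\le2f$. Set
$h=\max(2r,128a/d)$.

\emph{Case 2: $d>\gamma$ and $d(h)\ge d/2$.} Let
$\eta_k=\ind\{s_k>h,\ \alpha'_k>h/2\}$. Then
\[
p:=\E\eta_1\ge\frac{d(h)}{2\rho}\ge\frac d{4\rho}.
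\]
Let $R_k=\sum_{l\le k}(2\xi_l/h-\eta_l)$. By \eqref{eq:M},
$M_r(\ell)>0$ implies $R_k>0$, where $k$ is the number of open jobs
among $1,\dots,\ell$. We have $\xi_1\eta_1=0$ and $2\xi_1/h\le1$, and
$e^x\le1+2x$ on $[0,1]$. Also $8a/(\rho h)\le d/(16\rho)\le p/4$.
Therefore
\[
\E e^{R_1}\le1+\frac{8a}{\rho h}-(1-e^{-1})p\le1-\frac p3 .
\]
So $e^{R_k}$ is a positive supermartingale. Given the first $k$
tickets, the probability that $R_l>0$ for some $l\ge k$ is at most
$e^{R_k}$. Thus
\begin{align*}
\E\Lambda_r&\le\sum_{k\ge1}\E\big[\xi_ke^{R_k}\big]
\le e\,\E\xi_1\sum_{k\ge1}\Big(1-\frac p3\Big)^{k-1}\\
&\le24e\,a/d\le132f .
\end{align*}

\emph{Case 3: $d>\gamma$ and $d(h)<d/2$.} The jobs with sizes in
$(r,h]$ have load $\delta=d-d(h)>d/2$. They arrive at rate at least
$\delta/h$, so $a>r^2d/(4h)$. If $h=2r$, this gives $128a/d>16r>h$,
which is impossible. Hence $h=128a/d\le256f$. Every $r'\in2^{\Z}$ with
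$r\le r'<2h$ then has $r'\le512f(r')$. So band $r$ is cheap, and all
jobs with sizes in $(r,h]$ are eligible.

Let $U(t)$ be the total size of the provider's jobs of size at most
$r$ that arrive in $[-t,0]$. Let $U'(t)$ be the total original value
of its tickets of value at most $h$ that are exhausted in $[-t,0]$.
Suppose that job $\ell$ is open and arrived at time $-t$. The tickets
exhausted in $[-t,0]$ are then exactly those of the jobs $j\le\ell$
that are not open. By \eqref{eq:M}, $M_r(\ell)\le U(t)-U'(t)$. Since
$M_r$ increases only at open jobs,
\[
M_r^*\le\sup_{t\ge0}\big[U(t)-\kappa t\big]
+\sup_{t\ge0}\big[\kappa t-U'(t)\big],
\]
where we take $\kappa=\rho-d+\delta/2$.

The process $U$ is compound Poisson, and by Lemma~\ref{lem:product} so
is $U'$. Their mean rates are $\kappa-\delta/2$ and $\kappa+\delta/2$.
Their variances per unit time are at most $2a$ and $2a+h\delta$. By
Kingman's bound~\cite{kingman}, a L\'evy process with drift $-b<0$ and
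variance $\sigma^2$ per unit time has mean supremum at most
$\sigma^2/(2b)$. We apply it to each supremum separately, so no
independence is needed:
\[
\E M_r^*\le\frac{4a+h\delta}{\delta}\le\frac{136a}d\le272f .
\]

\subsection{Summing over bands}

In all three cases $\E M_r^*\le272f(r)$. For a cheap band,
\eqref{eq:K} gives
\[
\E K_r\le(512+544)\frac{f(r)}r=1056\,\frac{f(r)}r .
\]
A band that is not cheap falls under Case~1 or Case~2, and
\eqref{eq:K} gives $\E K_r\le264f(r)/r$. Summing over bands and using
\eqref{eq:dyadic},
\[
\E Q\le\sum_{r\in2^{\Z}}\E K_r\le2112\,L^*(\rho+\gamma).
\]
This proves the theorem.\hfill$\square$

\end{document}
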